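# Interpolation by Sigma–Pi Neural Networks on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine all activation functions $g$ for which the Sigma–Pi networks**

$$\sum_{j=1}^{m} c_j\, g\left(y_j\prod_{k=1}^{n}(x_k-\theta_k^j)\right)$$

**with integer gains $y_j$ and integer thresholds $\theta_k^j$ can fit arbitrary data on every finite subset of $\mathbb Z^n$, $n\ge2$. Nothing is assumed about $g$. The networks fail if and only if $g=a_0+\sum_i\psi_i\Lambda_i$, where each $\psi_i$ is a quasi-polynomial vanishing at $0$ and each $\Lambda_i$ is a polynomial of degree less than $n$ in the $p$-adic valuations. Otherwise they succeed even with all gains equal to $1$. Equivalently, we classify the multiplication tables $g(x_1\cdots x_n)$ that satisfy a linear recurrence. We also treat positive integer data and data in any subfield of $\mathbb R$.**

***Index Terms*—Interpolation, linear recurrence, neural network, $p$-adic valuation, Sigma–Pi function.**

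## I. Introduction

A Sigma–Pi network with $n$ inputs and activation $g$ computes a function

$$\sum_{j=1}^{m} c_j\, g\left(y_j\prod_{k=1}^{n}(x_k-\theta_k^j)\right),\qquad c_j\in\mathbb R. \tag{1}$$

The $\theta_k^j$ are the thresholds, and the gain $y_j\neq0$ collects the scale factors of the $j$th unit. For real parameters, the approximation power of (1) is known. Pinkus [2] and Chen and Wu [3] showed that a continuous $g$ gives density in $C(K)$ for all compact $K\subset\mathbb R^n$ exactly when it is not of the form

$$a_0+\sum_{j=0}^{n-1}\sum_{k=1}^{m}a_{jk}\,t^k(\ln|t|)^j. \tag{2}$$

Luo and Shen [1] obtained the $L^p$ counterpart, in which terms with $k=0$ also occur and equality holds almost everywhere.

These results depend on varying the parameters continuously. We ask what happens when the inputs, thresholds and gains are integers. A compact set of inputs is then finite, so $L^p$ density for counting measure means exact interpolation. The activation is an arbitrary sequence, and it can be neither smoothed nor differentiated.

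Throughout, $n\ge2$, and $X$ is $\mathbb N=\{1,2,\ldots\}$, $\mathbb Z$, or a subfield of $\mathbb R$. Put $X^*=X\setminus\{0\}$. The admissible gains are the elements of $X^*$, and the admissible thresholds are the elements of $X$. For $X=\mathbb N$ we use nonpositive integer thresholds instead, so that all factors in (1) are positive.

We call $g:X\to\mathbb R$ an *ISP-function* (interpolating Sigma–Pi function) if every real function on every finite set $K\subset X^n$ is the restriction of an admissible network (1). We call it an *ISP$_1$-function* if this can be done with all $y_j=1$. In either case $|K|$ units suffice, by linear algebra.

Section II states the characterizations and compares them with earlier work. Section III develops the algebraic tools, and Section IV derives the theorems from them.

## II. Main Results

Write $[s]f(t)=f(st)$ and $\Delta_hf(t)=f(t+h)-f(t)$. For a function of $n$ variables, $\Delta_{k,h}$ denotes $\Delta_h$ in the $k$th variable.

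A *quasi-polynomial* on $\mathbb N$ or $\mathbb Z$ is a finite sum $\sum_k\phi_k(t)t^k$ with periodic $\phi_k$. A *generalized polynomial* of degree less than $M$ on a field $X$ is a function $\psi$ with $\Delta_h^M\psi=0$ for all $h\in X$. A *logarithmic polynomial* of degree less than $n$ is a function $\Lambda$ on $X^*$ such that

$$([s_1]-1)\cdots([s_n]-1)\Lambda=0,\qquad\forall\,s_1,\ldots,s_n\in X^*. \tag{3}$$

If $-1\in X$, taking all $s_i=-1$ shows that $\Lambda$ is even. For $X\subset\mathbb Q$, Newton's interpolation formula then identifies these functions with the polynomials of degree less than $n$ in $v_2(t),v_3(t),v_5(t),\ldots$, where $v_p(t)$ is the exponent of the prime $p$ in $t$. Infinitely many terms are allowed, since only finitely many are nonzero at any given $t$.

*Theorem 1:* For an arbitrary function $g:\mathbb Z\to\mathbb R$, the following are equivalent:

1) $g$ is an ISP$_1$-function;
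2) $g$ is an ISP-function;
3) $g$ has no representation

$$g(t)=a_0+\sum_{i=1}^{N}\psi_i(t)\Lambda_i(t) \tag{4}$$

in which the $\psi_i$ are quasi-polynomials with $\psi_i(0)=0$ and the $\Lambda_i$ are logarithmic polynomials of degree less than $n$. The products are taken to be $0$ at $t=0$.

*Corollary 2:* Let $g:\mathbb Z\to\mathbb R$.

1) If $g$ is bounded, it is an ISP$_1$-function if and only if it is not periodic.
2) If $g(t)/t$ has different finite limits at $+\infty$ and $-\infty$, then $g$ is an ISP$_1$-function.
3) If $\ln|g(t)|/\ln t\to+\infty$ as $t\to+\infty$, then $g$ is an ISP$_1$-function.

*Theorem 3:* For an arbitrary function $g:\mathbb N\to\mathbb R$, the ISP and ISP$_1$ properties coincide. They fail if and only if there is an integer $L$ such that a representation (4) holds for all $t$ that are products of $n$ integers greater than $L$. Here the $\Lambda_i$ are as in Theorem 1, and the $\psi_i$ are arbitrary quasi-polynomials.

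*Theorem 4:* Let $X$ be a subfield of $\mathbb R$. A function $g:X\to\mathbb R$ fails to be an ISP-function if and only if, for some $M\geq1$,

$$\Delta_{1,h_1}^M\cdots\Delta_{n,h_n}^M\,g(x_1\cdots x_n)=0 \tag{5}$$

for all $x,h\in X^n$. Moreover, the following hold.

1) If $X$ is a number field, this is equivalent to (4) with generalized polynomials in place of quasi-polynomials. For $X=\mathbb Q$ the form is $a_0+\sum_{k=1}^m t^k\Lambda_k(t)$.
2) If $X=\mathbb R$ and $g$ is Lebesgue measurable, it is equivalent to $g$ having the form (2) everywhere.
3) If $X=\mathbb R$, there is a solution of (5) with no representation

$$g(t)=\Phi(t,t),\qquad t\ne0, \tag{6}$$

in which $\Phi$ is a generalized polynomial of bounded degree in its first variable and a logarithmic polynomial of degree less than $n$ in its second. In particular, statement 1) does not extend to $\mathbb R$.

*Remark 5:* Corollary 2 covers all sigmoids, the Gaussian, ReLU, softplus, $\sin t$ and $e^t$. Among the activations that fail are $t\,v_2(t)$ and the arithmetic derivative $t\sum_pv_p(t)/p$. To treat a grid of mesh $h$ and a fixed real gain $y$, apply Theorem 1 to $t\mapsto g(yh^nt)$.

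Gains cannot be discarded when $n=1$, as $g(t)=2^t$ shows. Nor can they be discarded over $\mathbb Q$. Let $g$ be the indicator of the rationals with odd denominator. Then (5) holds with $M=1$ and all $h_k=1$: either every value involved is $1$, or some $x_k$ has even denominator and $v_2(x_k+1)=v_2(x_k)$. Hence $g$ is not an ISP$_1$-function. It is an ISP-function by Theorem 4, because $g(2^i)$, $i\in\mathbb Z$, is not an exponential polynomial in $i$.

*Remark 6:* Lenze [4] constructed explicit Sigma–Pi interpolation schemes on regular grids. For ridge networks with real parameters, interpolation by any continuous nonpolynomial activation is [5, Theorem 5.1]. Neither these works nor [1]–[3] characterize the activations for integer parameters.

The closest arithmetic result is Sárközy's classification [6] of the multiplicative functions satisfying a linear recurrence, extended in [7] and [8]. For completely multiplicative $g$, the table is $g(x_1)\cdots g(x_n)$ and Theorem 3 reduces to his problem. We assume no multiplicativity.

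Comparing the characteristic roots of $g(t)$ and $g(pt)$ is a familiar device in that one-variable setting. Our use of annihilating ideals and the Nullstellensatz follows Kari and Szabados [9], whose arrays take finitely many values. The elimination in Lemma 7 goes back to Wilson [10]. For derivations as solutions of linear functional equations, see [11]. The determinant used for Theorem 4 is suggested by the classical examples in which symbolic and ordinary powers of determinantal ideals differ.

## III. Some Notations and Lemmas

From now on, functions may be complex valued. A complex representation (4) of a real $g$ gives a real one on taking real parts. As in [1], put $\pi(x)=x_1\cdots x_n$, $\hat g=g\circ\pi$, $e=(1,\ldots,1)$ and $\lambda x=(\lambda_1x_1,\ldots,\lambda_nx_n)$.

If $g$ is not an ISP-function, the networks span a proper subspace of $\mathbb R^K$ for some finite $K\subset X^n$. Hence there are numbers $c_a$, not all zero, such that

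$$\sum_{a\in K}c_a\,g(y\,\pi(a-\theta))=0 \tag{7}$$

for all admissible $y$ and $\theta$. If $g$ is not an ISP$_1$-function, the same holds with $y=1$.

In Lemmas 1–3, $X$ is $\mathbb N$ or $\mathbb Z$. A polynomial $P=\sum c_\alpha z^\alpha\in\mathbb C[z_1,\ldots,z_n]$ acts on functions $f$ on $X^n$ by $Pf(x)=\sum c_\alpha f(x+\alpha)$. The polynomials annihilating $f$ form an ideal. Let $V(f)$ be its zero set in $(\mathbb C^*)^n$. For a prime $p$, put

$$D_{k,p}f(x)=f(x_1,\ldots,px_k,\ldots,x_n),\qquad \varphi_{k,p}(z)=(z_1,\ldots,z_k^p,\ldots,z_n).$$

*Lemma 1:* Write $D=D_{k,p}$ and $\varphi=\varphi_{k,p}$.

1) $V(Df)\subset\varphi(V(f))$.
2) If $V(f)\cap\varphi^{-1}(\varphi(w))=\{w\}$, then $\varphi(w)\in V(Df)$.

*Proof:* Let $\omega$ range over the $p$th roots of unity, and let $\omega\cdot z$ be $z$ with its $k$th coordinate multiplied by $\omega$. Checking on monomials gives

$$P(Df)=D\big((P\circ\varphi)f\big). \tag{8}$$

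1) Let $u\in(\mathbb C^*)^n\setminus\varphi(V(f))$. None of the $p$ points of $\varphi^{-1}(u)$ lies in $V(f)$. A complex vector space is not a finite union of proper subspaces, so some annihilator $R$ of $f$ is nonzero at all of them. The polynomial $\prod_\omega R(\omega\cdot z)$ annihilates $f$ and has the form $P\circ\varphi$. Then $P(u)\ne0$, while $P(Df)=0$ by (8). Thus $u\notin V(Df)$.

2) Let $P(Df)=0$ and put $F=(P\circ\varphi)f$. By (8), $F(x)=0$ whenever $p\mid x_k$. Therefore

$$F(x)=-\sum_{\omega\ne1}\omega^{-x_k}F(x),\qquad\forall\,x\in X^n. \tag{9}$$

For each $\omega\neq1$, choose an annihilator $R_\omega$ of $f$ with $R_\omega(\omega\cdot w)\ne0$. Since $R_\omega F=0$, the polynomial $R_\omega(\omega\cdot z)$ annihilates $\omega^{-x_k}F$. By (9), $R(z)=\prod_{\omega\ne1}R_\omega(\omega\cdot z)$ annihilates $F$. Hence $R\cdot(P\circ\varphi)$ annihilates $f$ and so vanishes at $w$. As $R(w)\ne0$, we get $P(\varphi(w))=0$. ■

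*Lemma 2:* Let $W\subset(\mathbb C^*)^2$ be Zariski closed. Suppose that, whenever $(a,b)\in W$ and $\mathbb C^*\times\{b\}\not\subset W$,

$$(a^p,b)\in\varphi_{2,p}(W)\quad\text{for all sufficiently large primes }p. \tag{10}$$

If $(a,b)\in W$ and neither $a$ nor $b$ is a root of unity, then $\mathbb C^*\times\{b\}\subset W$.

*Proof:* We may assume $W\ne(\mathbb C^*)^2$. Call an irreducible curve $C$ *oblique* if both coordinates are nonconstant on it. For such a curve, put

$$r(C)=\frac{\deg(z_1|_C)}{\deg(z_2|_C)},$$

where the degrees are those of rational functions on $C$.

The maps $\varphi_{k,p}$ are finite morphisms, so they preserve closed sets and send oblique curves to oblique curves. If $\varphi_{1,p}$ maps $C$ onto $E$ with degree $d$, then

$$d\deg(z_1|_E)=p\deg(z_1|_C),\qquad d\deg(z_2|_E)=\deg(z_2|_C).$$

Thus $r(\varphi_{1,p}(C))=p\,r(C)$. In the same way, $r(\varphi_{2,p}(C))=r(C)/p$.

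Suppose that $W$ has an oblique component $C$. Since $W$ contains only finitely many horizontal lines, (10) applies at all but finitely many points of $C$. As $C$ is uncountable, there is one $p_0$ such that infinitely many of its points satisfy (10) for every prime $p\ge p_0$. For each such $p$, the irreducible curve $\varphi_{1,p}(C)$ has infinitely many points in the closed set $\varphi_{2,p}(W)$. It therefore equals $\varphi_{2,p}(C')$ for some oblique component $C'$ of $W$. This gives

$$r(C')=p^2\,r(C),$$

which is impossible for large $p$, because $W$ has finitely many components.

Hence $W$ is a finite union of points, horizontal lines and vertical lines. Let $(a,b)$ be as in the last sentence of the lemma, and suppose that $\mathbb C^*\times\{b\}\not\subset W$. By (10), $W$ contains points $(a^p,b_p)$ with $b_p^p=b$ for all large primes $p$. Their first coordinates are distinct. So are their second coordinates, since $b_p=b_{p'}$ with $p\neq p'$ would make $b_p$, and hence $b$, a root of unity. Finitely many horizontal and vertical lines cannot cover these points, a contradiction. ■

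The next lemma replaces an arbitrary recurrence for a multiplication table by a pure difference equation.

*Lemma 3:* If a nonzero polynomial annihilates $\hat g$, then so does $\prod_{k=1}^n\big(z_k(z_k^q-1)\big)^M$ for some integers $q,M\ge1$.

*Proof:* Put $V=V(\hat g)$, a proper closed subset of $(\mathbb C^*)^n$. Call a point of $(\mathbb C^*)^n$ *free* if none of its coordinates is a root of unity. Suppose that $w\in V$ is free, and let

$$W=\{(a,b)\mid (a,b,w_3,\ldots,w_n)\in V\}.$$

We verify (10). If $(a,b)\in W$ and $\mathbb C^*\times\{b\}\not\subset W$, this line meets $W$ in finitely many points $(a_i,b)$. For large $p$, no ratio $a_i/a$ is a primitive $p$th root of unity. Since $D_{1,p}\hat g$ and $D_{2,p}\hat g$ both equal $g(p\,\pi(x))$, Lemma 1 gives

$$(a^p,b,w_3,\ldots,w_n)\in V(D_{1,p}\hat g)=V(D_{2,p}\hat g)\subset\varphi_{2,p}(V),$$

which is (10).

By Lemma 2, $V$ contains the line through $w$ in the first coordinate direction. The same argument applies to every direction and every free point of $V$. Changing one coordinate at a time, we find that $V$ contains all free points. These are Zariski dense, a contradiction.

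Thus $V$ is covered by the countably many hypersurfaces $\{z_k=\omega\}$ with $\omega$ a root of unity. An irreducible complex variety is not a countable union of proper closed subsets, so each of the finitely many components of $V$ lies in one such hypersurface. For a suitable $q$, the polynomial $\prod_kz_k(z_k^q-1)$ therefore vanishes at all common zeros in $\mathbb C^n$ of the annihilators of $\hat g$. The Nullstellensatz completes the proof. ■

We now allow any $X$ and turn to solving (5). We use two classical facts [12, Ch. 15]. First, a generalized polynomial of degree less than $M$ is a sum $\sum_{k<M}B_k(t,\ldots,t)$ with $B_k$ symmetric and $k$-additive. (For a subfield of $\mathbb R$, compose with a $\mathbb Q$-linear projection onto it.) Second, a measurable generalized polynomial on $\mathbb R$ is an ordinary polynomial.

Let $\mathcal A$ be the commutative algebra of formal finite sums $\mu=\sum_{s\in X}c_s[s]$, with $c_s\in\mathbb C$ and $[s][t]=[st]$. Put

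$$\mu f(t)=\sum_s c_sf(st),\qquad\langle\mu,f\rangle=\mu f(1).$$

For an ideal $I$, the conditions $If=0$ and $\langle I,f\rangle=0$ are equivalent.

Fix $M\geq1$. Let $H=X$ if $X$ is a field, and let $H=\{q\}$ with a fixed $q\in\mathbb N$ otherwise. Define

$$\mathcal Q=\{\psi:X\to\mathbb C\mid\Delta_h^M\psi=0,\ \forall\,h\in H\}.$$

For $X=\mathbb N$ or $\mathbb Z$, this is the space of sums $\sum_{k<M}\phi_k(t)t^k$ with $q$-periodic $\phi_k$. In every case $\mathcal Q$ is invariant under all $[s]$. Let $J$ be the linear span of the elements

$$\delta_{x,h}=\sum_{i=0}^M(-1)^{M-i}\binom Mi[x+ih],\qquad x\in X,\ h\in H.$$

The functions on $X$ form the full linear dual of $\mathcal A$, and $\mathcal Q$ is the annihilator of $J$. Hence

$$J=\{\mu\mid\langle\mu,\mathcal Q\rangle=0\}=\{\mu\mid\mu\mathcal Q=0\},$$

so $J$ is an ideal. The left side of (5) equals $\langle\delta_{x_1,h_1}\cdots\delta_{x_n,h_n},g\rangle$. Consequently,

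$$\text{(5) holds for all }x\in X^n,\ h\in H^n\quad\Longleftrightarrow\quad J^ng=0. \tag{11}$$

In what follows, "the form (4)" uses generalized polynomials when $X$ is a field, and omits the condition $\psi_i(0)=0$ when $X=\mathbb N$.

*Lemma 4:* The following statements hold for every $n\ge1$.

1) If $g$ has the form (4), then $J^ng=0$ for suitable $M$ and $q$.
2) If $J^ng=0$, then on every grid $x+h\{0,\ldots,M\}^n$ with $x\in X^n$ and $0\ne h\in H$, some data cannot be interpolated.

*Proof:* 1) Choose $M$ and $q$ so that all $\psi_i$ lie in $\mathcal Q$. It suffices to treat one product $\psi\Lambda$. Evaluating (3) at $t=1$ with $s_k=x_k$, and multiplying by $\psi(\pi(x))$, gives

$$\psi(\pi(x))\Lambda(\pi(x))=\sum_{E\subsetneq\{1,\ldots,n\}}(-1)^{n-1-|E|}\,\psi(\pi(x))\,\Lambda\Big(\prod_{k\in E}x_k\Big).$$

With $\Lambda(0)=0$, this also holds when $\pi(x)=0$, because $\psi(0)=0$. For $k\notin E$, the term indexed by $E$ belongs to $\mathcal Q$ as a function of $x_k$. Thus (5) holds, and (11) applies.

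2) Since $J^n[y]g=0$ for all $y$, every admissible network is annihilated by $\Delta_{1,h}^M\cdots\Delta_{n,h}^M$. It cannot equal $1$ at $x$ and $0$ at all other points of the grid. ■

*Lemma 5:* Let $X$ be $\mathbb N$, $\mathbb Z$ or a number field. Then $\dim\mathcal Q<\infty$. For each $s\in X^*$ there is a nonzero polynomial $m_s$, whose nonzero roots are simple, such that $m_s([s])\in J$. For $X=\mathbb N$ or $\mathbb Z$, we may also require that these roots have modulus at least $1$, and that $m_s(0)\ne0$ when $\gcd(s,q)=1$.

*Proof:* For a number field, $\mathcal Q$ is spanned by the products of fewer than $M$ embeddings $X\to\mathbb C$. These are eigenfunctions of $[s]$, so the minimal polynomial of $[s]$ on $\mathcal Q$ has simple roots.

For $X=\mathbb N$ or $\mathbb Z$, we have $\dim\mathcal Q=qM$. Choose $a\ge0$ and $b\ge1$ with $s^{a+b}\equiv s^a\pmod q$, taking $a=0$ when $\gcd(s,q)=1$. Then $[s]^a([s]^b-s^{kb})$ annihilates $\phi(t)t^k$ for every $q$-periodic $\phi$. Let $m_s(T)$ be the least common multiple of the polynomials $T^a(T^b-s^{kb})$, $0\le k<M$. ■

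*Lemma 6:* Let $X$ be $\mathbb N$, $\mathbb Z$ or a number field, and let $J^ng=0$. Then $g$ has the form (4). If $X=\mathbb Z$ and $g$ is bounded, then $g$ is periodic.

*Proof:* The algebra $\mathcal A/J$ acts faithfully on $\mathcal Q$, so it has finite dimension. Hence $J$ is a finite intersection of pairwise comaximal ideals $J_i$, with each $\mathcal A/J_i$ local. The Chinese remainder theorem, applied to the $J_i^n$, gives $g=\sum_i g_i$ with $g_i\in\mathcal Ag$ and $J_i^ng_i=0$. Fix $i$, and write $f=g_i$ and $I=J_i$.

Let $\chi(s)\in\mathbb C$ be the image of $[s]$ in the residue field of $\mathcal A/I$. Then $\chi(st)=\chi(s)\chi(t)$ and $\chi(1)=1$. Also $\langle J,\chi\rangle=0$, so $\chi\in\mathcal Q$. Each $[s]-\chi(s)$ is nilpotent modulo $I$, and hence modulo $I^n$.

For $s\neq0$, the number $\chi(s)$ is a root of $m_s$. If $\chi(s)\ne0$, then $m_s(T)=(T-\chi(s))\tilde m(T)$ with $\tilde m(\chi(s))\ne0$, so $\tilde m([s])$ is a unit modulo $I$. Therefore

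$$[s]-\chi(s)\in I\qquad\text{whenever }s\ne0\text{ and }\chi(s)\ne0. \tag{12}$$

Suppose that $0\in X$. Then $\chi(0)\in\{0,1\}$, and $[0]-\chi(0)$ is an idempotent up to sign. Being nilpotent modulo $I^n$, it lies in $I^n$. Thus $f(0)=\chi(0)f(t)$ for all $t$. If $\chi(0)=1$, then $f$ is constant and contributes to $a_0$. So we may assume that $\chi(0)=f(0)=0$.

Let $X=\mathbb N$ or $\mathbb Z$, and let $S$ be the set of primes $p$ with $\chi(p)=0$. By Lemma 5, each of them divides $q$. Write $t\in X^*$ as $t=d(t)u(t)$, where $d(t)$ is a positive product of primes in $S$ and $u(t)$ has no prime factor in $S$. Then $u(st)=u(s)u(t)$ and $\chi(u(t))\ne0$. For $p\in S$, the element $[p]$ is nilpotent modulo $I^n$, so $f$ vanishes on the multiples of some power of $p$. Hence $d(t)$ takes only finitely many values on the support of $f$. For each such value $d$, put

$$\psi_d(t)=\begin{cases}\chi(t/d),&d\mid t,\\0,&d\nmid t,\end{cases}\qquad\quad\Lambda_d(t)=\frac{f(d\,u(t))}{\chi(u(t))}.$$

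For a number field, use only $d=1$, with $u(t)=t$ and $\psi_1=\chi$.

Each $\psi_d$ is a quasi-polynomial or a generalized polynomial, as required. It is nonzero exactly at those $t\ne0$ for which $t=d\,u(t)$. It follows that $f=\sum_d\psi_d\Lambda_d$. Given $s_1,\ldots,s_n\in X^*$, put $u_j=u(s_j)$. By (12) and $I^nf=0$,

$$\Big(\prod_{j=1}^n([s_j]-1)\Lambda_d\Big)(t)=\frac{\Big(\prod_{j=1}^n([u_j]-\chi(u_j))f\Big)(d\,u(t))}{\chi(u_1\cdots u_n\,u(t))}=0.$$

Thus $\Lambda_d$ satisfies (3), and $g$ has the form (4).

Finally, let $X=\mathbb Z$ and let $g$ be bounded. Then $f\in\mathcal Ag$ is bounded, and $|\chi(u(t))|\ge1$ by Lemma 5. So $\Lambda_d$ is bounded. For each $s\neq0$, the sequence $\Lambda_d(s^j)$, $j\geq0$, is a bounded polynomial in $j$, whence $\Lambda_d(s)=\Lambda_d(1)$. Therefore $g$ is a bounded quasi-polynomial, and so it is periodic. ■

*Lemma 7:* If $X$ is a field and $g$ is not an ISP-function, then for some $M$, (5) holds for all $x,h\in X^n$.

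*Proof:* Take $y=\pi(\lambda)$ and $\theta_k=-x_k/\lambda_k$ in (7). This gives

$$\sum_{a\in K}c_a\,\hat g(x+\lambda a)=0,\qquad\forall\,x\in X^n,\ \lambda\in(X^*)^n. \tag{13}$$

Fix $h\in X^n$ and $a^0\in K$ with $c_{a^0}\ne0$. Let $K_k=\{a_k\mid a\in K\}\setminus\{a_k^0\}$. For each $k$ and each $b\in K_k$, apply to (13) the difference operator for the step

$$(x_k,\lambda_k)\mapsto(x_k-bv,\ \lambda_k+v),\qquad v=\frac{h_k}{a_k^0-b}.$$

Choose the initial $\lambda$ so that none of the finitely many values of $\lambda_k$ that arise is zero.

On the term indexed by $a$, this operator acts as $\Delta_{k,(a_k-b)v}$. It removes the terms with $a_k=b$ and acts as $\Delta_{k,h_k}$ on the term $a^0$. After all the operators are applied, only that term remains. Since $x$ is arbitrary, $\prod_k\Delta_{k,h_k}^{|K_k|}\hat g=0$. Take $M=|K|$. ■

## IV. The Proofs of the Theorems

*The Proof of Theorem 1:* The implication 1) $\Rightarrow$ 2) is immediate, and 2) $\Rightarrow$ 3) follows from Lemma 4.

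For 3) $\Rightarrow$ 1), suppose that $g$ is not an ISP$_1$-function. Then (7) holds with $y=1$, and after a translation we may assume that $K\subset\mathbb N^n$. The nonzero polynomial $\sum_ac_az^{a-e}$ annihilates $\hat g$. Shifts are invertible on $\mathbb Z^n$, so Lemma 3 gives (5) for all $x\in\mathbb Z^n$, with all $h_k=q$. By (11), $J^ng=0$. By Lemma 6, $g$ has the form (4). ■

*The Proof of Corollary 2:* A periodic $g$ has the form (4), with $a_0=g(0)$, $\psi_1=g-a_0$ and $\Lambda_1=1$. For the remaining assertions, suppose that $g$ is not an ISP$_1$-function. Then $J^ng=0$ as above, and we may take $M\ge2$.

1) If $g$ is bounded, it is periodic by Lemma 6.

2) The functions $g(jt)/j$ converge pointwise, as $j\to+\infty$, to $at+b|t|$ with $b\ne0$. The ideal $J^n$ annihilates this limit and the function $t$, so it annihilates $|t|$. The map $\mu\mapsto\langle\mu,|t|\rangle$ is an algebra homomorphism into $\mathbb C$. Since it vanishes on $J^n$, it vanishes on $J$. Thus $|t|$ is a quasi-polynomial on $\mathbb Z$, which is false.

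3) By Lemma 5, $m_2([2])^ng=0$. So the sequence $g(2^j)$ satisfies a linear recurrence and grows at most exponentially in $j$. This contradicts the hypothesis. ■

*The Proof of Theorem 3:* Sufficiency: Suppose that $g$ agrees with a function $g_0$ of the form (4) on all products of $n$ integers greater than $L$. If all $x_k>L$, every admissible argument $y\,\pi(x-\theta)$ is such a product. At these points the networks of $g$ and $g_0$ coincide. By Lemma 4, $g$ is not an ISP-function, and hence not an ISP$_1$-function.

Necessity: Suppose that $g$ is not an ISP$_1$-function. By (7), $\sum_ac_az^{a-e}$ annihilates $\hat g$. Lemma 3 gives (5) with all $h_k=q$ whenever all $x_k>M$.

Let $Y$ be the ideal of $\mathcal A$ spanned by the $[s]$ with $s>M$. Since $(z^q-1)^M$ divides $(z^{sq}-1)^M$, the element $\delta_{x,sq}$ is a linear combination of elements $\delta_{x',q}$ with $x'\ge x$. As $[s]\delta_{x,q}=\delta_{sx,sq}$, the ideal $YJ$ lies in the span of the $\delta_{x',q}$ with $x'>M$. Therefore $Y^nJ^ng=0$.

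The element $\delta_{1,Mq}\in J$ is congruent to $\pm1$ modulo $Y$. So $Y$ and $J$ are comaximal, and we can write $1=\alpha+\beta$ with $\alpha\in Y^n$ and $\beta\in J^n$. Then $J^n(\alpha g)=0$, so $\alpha g$ has the form (4) by Lemma 6. Also $Y^n(\beta g)=0$, so $\beta g$ vanishes on all products of $n$ integers greater than $M$. Since $g=\alpha g+\beta g$, we may take $L=M$. ■

*The Proof of Theorem 4:* The criterion (5) follows from Lemma 7, (11) and Lemma 4. Statement 1) follows from Lemmas 4 and 6.

*Statement 2).* The form (2) is a special case of (4), so it implies (5). For the converse, subtract a constant so that $g(0)=0$. Let

$$E_r=\operatorname{span}\{t^k(\ln|t|)^j\mid 1\le k<M,\ 0\le j<r\}.$$

We show by induction on $r$ that every measurable $g$ with $g(0)=0$ and $J^rg=0$ lies in $E_r$. The case $r=1$ is the classical fact quoted in Section III.

Let $r>1$. By induction, $Jg\subset E_{r-1}$. The element $\nu=\prod_{k=0}^{M-1}([2]-2^k)$ belongs to $J$ and maps $E_r$ onto $E_{r-1}$. Also $J^rE_r=0$ by the proof of Lemma 4. Subtracting an element of $E_r$, we may thus assume that $\nu g=0$. Splitting $g$ into eigenfunctions of $[2]$, we may further assume that $g(2t)=2^kg(t)$ for one $k$ with $0\le k<M$.

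For $\mu\in J$, the function $\mu g\in E_{r-1}$ obeys the same scaling law. If $k=0$, this forces $Jg=0$, and the case $r=1$ applies. If $k\ge1$, it gives $\mu g=c(\mu)t^k$.

In the latter case, $\gamma(t)=g(t)/t^k$ is a measurable function on the compact group $\mathbb R^*/2^{\mathbb Z}$. For $s\in\mathbb Q^*$, the element $([s]-s^k)\prod_{0\le l<M,\,l\ne k}([2]-2^l)$ lies in $J$, so $\gamma(st)-\gamma(t)$ is constant. This constant is zero, because $\gamma(s\,\cdot)$ and $\gamma$ have the same distribution under Haar measure. Thus $\gamma$ is invariant under a dense subgroup and is constant almost everywhere.

Subtracting a multiple of $t^k$, we may assume that $g=0$ almost everywhere. Since $g(0)=0$, every $\mu g$ then vanishes almost everywhere, so $c(\mu)=0$ for all $\mu\in J$. Again $Jg=0$, and the induction is complete.

*Statement 3).* Choose algebraically independent positive numbers $a_1,\ldots,a_{n+1}$, and put $a_0=1$. There are derivations $\partial_1,\ldots,\partial_{n+1}$ of the field $\mathbb R$ with $\partial_ia_i=1$ and $\partial_ia_j=0$ for $j\ne i$ [12, Ch. 14]. For $t\neq0$, let $\ell_i(t)=\partial_i\big((\partial_it)/t\big)$. Then

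$$\ell_i(st)=\ell_i(s)+\ell_i(t),\qquad t^2\ell_i(t)=t\,\partial_i^2t-(\partial_it)^2. \tag{14}$$

Set $\ell_i(0)=0$. By (14), $t^2\ell_i(t)$ is a generalized polynomial of degree at most $2$. Define

$$g(t)=t^2\,\ell_1(t)\cdots\ell_{n+1}(t).$$

For all $x\in\mathbb R^n$,

$$\hat g(x)=x_1^2\cdots x_n^2\prod_{i=1}^{n+1}\big(\ell_i(x_1)+\cdots+\ell_i(x_n)\big).$$

Expand the product. Since $n+1<2n$, each term has a variable $x_k$ that occurs in at most one factor $\ell_i$. That term is a generalized polynomial of degree at most $2$ in $x_k$. Hence (5) holds with $M=3$.

Suppose that $g$ has a representation (6). Write $\Phi=\sum_{k=0}^m\Phi_k$, where $\Phi_k$ is the homogeneous part of degree $k$ in the first variable. Each $\Phi_k(t,s)$ is a fixed linear combination of the $\Phi(jt,s)$, $0\le j\le m$, so it still satisfies (3) in $s$. The operator $[2]$ sends $\Phi_k(t,t)$ to $2^k\Phi_k(t,2t)$, so $([2]-2^k)^n$ annihilates $\Phi_k(t,t)$. On the other hand, $[2]g=4g$. Applying $\prod_{k\ne2}([2]-2^k)^n$ to (6) and polarizing, we obtain

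$$g(t)=B(t,t;t),\qquad t\ne0, \tag{15}$$

where $B(u,v;s)$ is additive in each of $u$ and $v$ and satisfies (3) in $s$.

In the group algebra $\mathcal B=\mathbb Q[\mathbb R^*]\subset\mathcal A$, put

$$\tau(a)=[1+a]-[a]-[1]\quad(a>0),\qquad\mu=\det\big(\tau(a_ia_j)\big)_{0\le i,j\le n+1}.$$

We compute $\langle\mu,g\rangle$ in two ways.

First, let $\mathcal C=\mathbb R\otimes_{\mathbb Q}\mathbb R\otimes_{\mathbb Q}\mathcal B$, and let $\mathfrak a$ be its ideal generated by the elements $1\otimes1\otimes([s]-1)$. The $\mathbb Q$-linear map $\beta(u\otimes v\otimes[s])=B(u,v;s)$ vanishes on $\mathfrak a^n$ by (3). The formula $\rho[t]=t\otimes t\otimes[t]$ defines an algebra homomorphism $\mathcal B\to\mathcal C$, and (15) gives $\langle\mu,g\rangle=\beta(\rho\mu)$. With $u_i=a_i\otimes1\otimes1$ and $w_i=1\otimes a_i\otimes1$, we have

$$\rho\,\tau(a_ia_j)\equiv u_iu_j+w_iw_j\pmod{\mathfrak a}.$$

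Expand the determinant multilinearly in its $n+2$ rows. A nonzero term uses each of the rows $(u_j)_j$ and $(w_j)_j$ at most once, so at least $n$ of its rows have all entries in $\mathfrak a$. Thus $\rho\mu\in\mathfrak a^n$, and $\langle\mu,g\rangle=0$.

Second, by (14) the formula

$$\sigma[t]=t^2\prod_{k=1}^{n+1}\big(1+\varepsilon_k\ell_k(t)\big)$$

defines a homomorphism from $\mathcal B$ to $\mathbb R[\varepsilon_1,\ldots,\varepsilon_{n+1}]/(\varepsilon_1^2,\ldots,\varepsilon_{n+1}^2)$. The number $\langle\mu,g\rangle$ is the coefficient of $\varepsilon_1\cdots\varepsilon_{n+1}$ in $\sigma\mu$. Let $\mathfrak e=(\varepsilon_1,\ldots,\varepsilon_{n+1})$, so that $\mathfrak e^{n+2}=0$. From (14),

$$\sigma\tau(a)\equiv2a+\sum_k\varepsilon_k\,\partial_k^2a\pmod{\mathfrak e^2}.$$

The value $\partial_k^2(a_ia_j)$ is $2$ if $i=j=k$, and $0$ otherwise. Modulo $\mathfrak e^2$, the matrix $(\sigma\tau(a_ia_j))$ is therefore

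$$2(a_ia_j)+2\operatorname{diag}(0,\varepsilon_1,\ldots,\varepsilon_{n+1}).$$

For each $i\ge1$, subtract $a_i$ times row $0$ from row $i$. Modulo $\mathfrak e^2$, row $i$ then has $2\varepsilon_i$ on the diagonal and zeros elsewhere. Since $\mathfrak e^{n+2}=0$, we get $\sigma\mu=2^{n+2}\varepsilon_1\cdots\varepsilon_{n+1}$. Hence $\langle\mu,g\rangle=2^{n+2}$, which contradicts the first computation. So $g$ has no representation (6). ■

## V. Conclusion

We have characterized, with no hypothesis on the activation, the Sigma–Pi networks with integer thresholds and gains that interpolate all data on the integer lattice. The exceptional activations have the same shape as in the continuous theory, with quasi-polynomials replacing the powers of $t$ and the $p$-adic valuations replacing $\ln|t|$. Every other activation succeeds with a single gain. The analogous formula holds over real number fields when all gains are allowed. Over $\mathbb R$, the difference equation (5) remains the exact criterion, but it has nonmeasurable solutions that the formula does not describe.
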